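\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Reach}{\mathcal{R}}

\begin{document}

\title{Lossless Convexification for Linear Systems with Rate-Limited Controls, up to a Speed-Up of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless Convexification (LCvx) replaces a nonconvex lower bound on the control norm by convex constraints. Its classical guarantees rely on controls that may jump. For piecewise linear controls, earlier work allows the bound to fail along $2n_x+2$ edges, and it needs controllability, a nonzero costate, and a rate constraint that can be made redundant. We ask how much faster an actuator must be for convexification to lose nothing when its rate limit $L$ is active.

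We treat linear time-invariant systems with at least two inputs, a fixed final time $t_f$, and no state path constraints. Let $\nu\le n_x$ be the degree of the minimal polynomial of the system matrix and $\Lambda$ its spectral radius. We add one small matrix inequality to the usual rate-limited relaxation. Every relaxed control can then be replaced by one that obeys the norm bounds at all times, reaches the same terminal state, and costs no more. Its rate is $O(\nu L+\Lambda\rmax)$ if the initial and final controls are prescribed, and $O(\nu^2L+\nu\Lambda\rmax+\nu^2\rmax/t_f)$ if they are free. The implied constants are absolute, and no controllability, normality or strict feasibility is assumed. The multipliers $\nu$ and $\nu^2$ have optimal order among all relaxations with a convex set of terminal states, and it is NP-hard to distinguish feasibility at rate $L$ from infeasibility at rate $\nu^{1-\epsilon}L$. For free end controls we also give an algorithm for piecewise linear controls with small step $h$. It violates no edge, at the price of an $O(h^2)$ margin in the control norm.
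\end{abstract}

\section{Introduction}

Consider the linear system
$$\dot x(t)=A_cx(t)+B_cu(t),\qquad 0\le t\le t_f,$$
with state $x(t)\in\R^{n_x}$ and input $u(t)\in\R^{n_u}$. Throughout, $n_u\ge2$ and $t_f$ is fixed. An engine that cannot be throttled to zero confines $u$ to an annulus. An engine that cannot be turned or throttled instantly also limits $\dot u$. Together these give the following problem:

\begin{problem}\label{prob:original}
\begin{align*}
\min_{x,u}\quad & m(x(t_f))+\int_0^{t_f}l_c(|u(t)|)\,dt\\
\operatorname{s.t.}\quad & \dot x=A_cx+B_cu,\quad x(0)=x_{\rm init},\quad x(t_f)\in X_f\\
&\rmin\le|u(t)|\le\rmax\quad\forall t,\qquad u\text{ is $L$-Lipschitz}
\end{align*}
\end{problem}
\noindent Here $m$ and $X_f$ are convex, $l_c$ is convex and nondecreasing, $0<\rmin\le\rmax$, and $L>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The ends are \emph{pinned} if $u(0)$ and $u(t_f)$ are also prescribed points of the annulus, and \emph{free} otherwise. Let $J(L)$ be the infimum of the cost, and let $\Reach(L)$ be the set of reachable terminal states when $X_f=\R^{n_x}$.

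Without the rate limit, LCvx replaces the annulus by $|u|\le\sigma$, $\rmin\le\sigma\le\rmax$, and uses the maximum principle to recover $|u|=\sigma$ \cite{ploen,blackmore,kunhippurayil}. Input rate constraints are listed as future work in \cite{malyuta}. For piecewise constant controls, Luo et al.\ bound the number of violated vertices by $n_x-1$ in the normal case, after a small perturbation of the dynamics \cite{luo,spada}. Upadhyay et al.\ enforce path constraints at all times, also with piecewise constant controls \cite{upadhyay}.

Our starting point is the work of Kiami on piecewise linear controls \cite{kiami}. It raises the lower bound at the vertices and limits the step between them, so that the edges clear the inner ball. This leaves at most $2n_x+2$ violated edges. The hypotheses include controllability and a range of raised bounds on which the costate is nonzero and the step constraint is redundant.

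An active rate limit causes two difficulties:
\begin{enumerate}
\item The control no longer optimizes the Hamiltonian pointwise. To reverse direction, a relaxed control cuts through the inner ball, and it stays there for an interval of time.
\item Lyapunov's convexity theorem \cite{aumann} repairs such a control only by allowing jumps. If the rate limit is simply added to the usual relaxation, the rate needed for an exact repair is unbounded, even for the double integrator (Example \ref{ex:naive}).
\end{enumerate}

We overcome both with one additional convex constraint.

\begin{definition}\label{def:K}
Let $\chi=L^2/(2\rmin)$ and
$$\mathcal K=\{(u,\sigma,u',\sigma'):\ |u+\tau u'|\le\sigma+\tau\sigma'+\chi\tau^2\ \ \forall\tau\in\R\}.$$
\end{definition}

\begin{problem}\label{prob:relaxed}
\begin{align*}
\min_{x,u,\sigma}\quad & m(x(t_f))+\int_0^{t_f}l_c(\sigma(t))\,dt\\
\operatorname{s.t.}\quad & \dot x=A_cx+B_cu,\quad x(0)=x_{\rm init},\quad x(t_f)\in X_f\\
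&\rmin\le\sigma\le\rmax,\qquad u\text{ and }\sigma\text{ are $L$-Lipschitz}\\
&(u,\sigma,\dot u,\dot\sigma)\in\mathcal K\quad\text{for a.e. }t
\end{align*}
With pinned ends, $u$ takes its prescribed values and $\sigma=|u|$ at $0$ and $t_f$.
\end{problem}

Let $J_{\rm cvx}(L)$ be the infimum in this convex problem. Let $\nu$ be the degree of the minimal polynomial of $A_c$, and $\Lambda$ the spectral radius of $A_c$. Our main result is
$$J(L^+)\le J_{\rm cvx}(L)\le J(L),\qquad \operatorname{conv}\Reach(L)\subset\Reach(L^+),$$
where, for an absolute constant $C_*$,
\begin{equation}\label{eq:Lplus}
L^+=\begin{cases}
C_*\,\nu\,\max\{4L,\ \Lambda\rmax/\nu\}&\text{for pinned ends},\\
C_*\,\nu^2\max\{4L,\ \Lambda\rmax/\nu,\ \rmax/t_f\}&\text{for free ends}.
\end{cases}
\end{equation}
So a convex problem and a faster actuator do at least as well as the global optimum of Problem \ref{prob:original}. This includes targets on the boundary of the reachable set, thrust reversals, and the long-horizon case in which the costate vanishes. We also show that both multipliers of $L$ have the best possible order.

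The inclusion above is a version of Lyapunov's theorem with a rate limit. The closest such result we know is the theorem of Lazarev and Lieb \cite{lazarev}, which annihilates finitely many moments with a smooth circle-valued function. Rutherfoord \cite{rutherfoord} and Frick and Superdock \cite{frick} bound the total variation of that function. We need a pointwise bound on the derivative, and we need it for every relaxed target.

Several ideas come from elsewhere. Comparing with a slower optimum is the resource augmentation of scheduling theory \cite{pruhs}. Graesdal et al.\ interpret a different semidefinite relaxation as a problem in a higher dimension \cite{graesdal}, as we do in Section II. Our oscillation is the Nash--Kuiper corrugation with its Bessel function amplitude \cite{conti}, and our correction scheme is Graves' iteration \cite{graves}. Deriving Bernstein inequalities from complex growth is classical; see \cite{yomdin} for related growth estimates. The exponential accuracy in Theorem \ref{thm:main}.2 has an analogue in one-bit quantization \cite{gunturk}.

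Section II turns a relaxed control into an admissible control with one fictitious input. Section III removes that input, and Section IV does so for piecewise linear controls. Section V proves the lower bounds. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Lossless Convexification with an Extra Input}

We first check that $\mathcal K$ is tractable and that it excludes no admissible control.

\begin{lemma}\label{lem:K}
Membership of $(u,\sigma,u',\sigma')$ in $\mathcal K$ is equivalent to
\begin{equation}\label{eq:disc}
(\sigma'-\xi\cdot u')^2\le4\chi(\sigma-\xi\cdot u)\qquad\forall\,|\xi|\le1,
\end{equation}
and also to the existence of $\lambda\ge0$ with
$$\begin{bmatrix}4\chi\sigma-\lambda&2\chi u^\top&\sigma'\\2\chi u&\lambda I&u'\\\sigma'&u'^\top&1\end{bmatrix}\succeq0.$$
If $u$ is feasible for Problem \ref{prob:original}, then $(u,|u|)$ is feasible for Problem \ref{prob:relaxed} with the same cost.
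\end{lemma}

\begin{proof}
Membership says that $\chi\tau^2+(\sigma'-\xi\cdot u')\tau+(\sigma-\xi\cdot u)\ge0$ for all $\tau$ and all $|\xi|\le1$. The discriminant gives \eqref{eq:disc}. By the S-lemma \cite[App.~B]{boyd}, \eqref{eq:disc} holds exactly when, for some $\lambda\ge0$,
$$4\chi(\sigma-\xi\cdot u)-(\sigma'-\xi\cdot u')^2-\lambda(1-|\xi|^2)\ge0\qquad\forall\xi\in\R^{n_u}.$$
This is the quadratic form of the Schur complement of the last diagonal entry, evaluated at $(1,-\xi)$. Finally, for $|u|\ge\rmin$,
\begin{equation}\label{eq:taylor}
|u+z|\le\frac{|u+z|^2+|u|^2}{2|u|}\le|u|+\frac{u\cdot z}{|u|}+\frac{|z|^2}{2\rmin}.
\end{equation}
Taking $z=\tau\dot u$ proves the last claim.
\end{proof}

Next, we convert the slack into an input that has no effect on the dynamics.

\begin{definition}
For $|u|\le\sigma$ and $\sigma\ge\rmin$, let $g=\sigma-|u|$, $\tilde g=\min\{g,\rmin\}$, and
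$$w(u,\sigma)=\sqrt{\tilde g\,\bigl(2\min\{|u|,\rmin\}+\tilde g\bigr)}.$$
The \emph{lift} of $(u,\sigma)$ is $U=(u,w)\in\R^{n_u+1}$.
\end{definition}

\begin{lemma}\label{lem:lift}
We have $\rmin\le|U|\le\sigma$. If the differences between two pairs satisfy $|\Delta u|\le D$, $|\Delta\sigma|\le D$ and $|\Delta\sqrt g|\le D/\sqrt{\rmin}$, then $|\Delta U|\le4D$.
\end{lemma}

\begin{proof}
First, $|U|^2\le(|u|+g)^2=\sigma^2$. If $|u|<\rmin$, then $|U|=|u|+\tilde g\ge\rmin$, because either $\tilde g=\rmin$ or $|u|+\tilde g=\sigma$. The same observation shows that $f=2\min\{|u|,\rmin\}+\tilde g$ lies in $[\rmin,3\rmin]$. Since $|\Delta f|\le4D$, we get $|\Delta\sqrt f|\le2D/\sqrt{\rmin}$. Hence $w=\sqrt{\tilde g}\sqrt f$ satisfies $|\Delta w|\le(\sqrt3+2)D$, and $1+(\sqrt3+2)^2<16$.
\end{proof}

\begin{proposition}\label{prop:lift}
The lift of a feasible point of Problem \ref{prob:relaxed} is $4L$-Lipschitz and satisfies $\rmin\le|U|\le\sigma$. With pinned ends, $w(0)=w(t_f)=0$.
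\end{proposition}

\begin{proof}
Fix $|\xi|\le1$ and let $f=\sigma-\xi\cdot u$. By \eqref{eq:disc}, $f\ge0$ and $|\dot f|\le2\sqrt{\chi f}$ a.e. Thus $\sqrt{f+\lambda}$ is $\sqrt\chi$-Lipschitz for every $\lambda>0$, and so is $\sqrt f$. The same then holds for $\sqrt g=\min_\xi\sqrt f$. Now apply Lemma \ref{lem:lift}. At a pinned end, $g=0$.
\end{proof}

\section{Lossless Convexification in Continuous Time}

This section removes the input $w$ while preserving the magnitude $|U|$ and the terminal state. Write
$$Ev=\int_0^{t_f}e^{A_c(t_f-t)}B_cv(t)\,dt,\qquad\Gamma=\rmax\int_0^{t_f}\|e^{A_ct}B_c\|\,dt.$$
The terminal states of $v$ and $u$ differ by $E(v-u)$. We work in the following setting.

\begin{assumption}\label{ass}
The map $U=(u,w):[0,t_f]\to\R^{n_u}\times[0,\infty)$ is $M$-Lipschitz with $M>0$, and $\mu=|U|$ satisfies $0<\mu\le\rmax$. The numbers $k\ge1$, $\varepsilon$ and $\kappa$ satisfy:
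\begin{enumerate}
\item Either $k\ge\nu$, $kM\ge\Lambda\rmax$ and $\varepsilon=0$, or $kM\ge\|A_c\|\rmax$ and $\varepsilon=e^{-k}$.
\item Either $w(0)=w(t_f)=0$ and $\kappa=k$, or $Mt_f\ge\rmax$ and $\kappa=k^2$.
\end{enumerate}
\end{assumption}

The inequalities on $M$ can always be met by enlarging $M$, so they do not restrict the system.

The plan is to swing a vector of length $\mu$ back and forth so that its average is $u$. The mean of $\cos(\beta\cos\varphi)$ over a period is the Bessel function $J_0(\beta)$, which determines the amplitude of the swing. Let $j_0\approx2.405$ be its first zero. We fix a threshold $\gamma\in(0,1/2]$, to be chosen later, and write $C_\gamma$ for constants that depend only on $\gamma$.

\begin{lemma}\label{lem:frame}
There are Lipschitz functions $\beta(t)\in[0,j_0]$ and $a(t),b(t)\in\R^{n_u}$, with $a,b$ orthonormal, such that
$$\mu J_0(\beta)=|u|,\qquad cw\le\mu\beta\le Cw,\qquad|\dot\beta|\le CM/\mu,\qquad|\dot a|,|\dot b|\le C_\gamma M/\mu,$$
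and $u=|u|a$ wherever $|u|\ge\gamma\mu$.
\end{lemma}

\begin{proof}
The unit vector $U/\mu$ has speed at most $M/\mu$, and hence so does its latitude $\alpha=\arcsin(w/\mu)$. Define $\beta$ by $J_0(\beta)=\cos\alpha$. On $[0,j_0]$, $-J_0'(\beta)=J_1(\beta)$ is comparable to $\beta$. Thus $\beta$ is comparable to $\alpha$, and $d\beta/d\alpha=\sin\alpha/J_1(\beta)$ is bounded.

In the time variable $\int(M/\mu)\,dt$, the map $u/\mu$ is $1$-Lipschitz. On the closed set $\{|u|\ge\gamma\mu\}$, the map $a=u/|u|$ is therefore $\pi/(2\gamma)$-Lipschitz for the spherical distance. Across each gap of this set, let $a$ follow a shortest arc at constant speed. This uses $n_u\ge2$. On a gap containing $0$ or $t_f$, keep $a$ constant. Finally, solve $\dot b=-(\dot a\cdot b)a$ from a unit vector orthogonal to $a(0)$. This preserves $a\cdot b=0$ and $|b|=1$.
\end{proof}

\begin{definition}\label{def:n}
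Extend $U,\beta,a,b$ to $\R$ as constants outside $[0,t_f]$. Let $\ell=w/M$ and $\Omega=\{w>0\}$. On each component of $\Omega$, let $s(t)$ be a primitive of $1/\ell$. Given a frequency $K\ge1$, put $\theta=\beta\cos(Ks)$ on $\Omega$ and $\theta=0$ elsewhere. Define
$$n=a\cos\theta+b\sin\theta,\qquad n^\perp=b\cos\theta-a\sin\theta,\qquad v_0=\mu n.$$
\end{definition}

Since $\ell$ is bounded and $1$-Lipschitz, $s$ maps each component onto $\R$. Integrals in $s$ and total variations are summed over the components. The swing is fast only where it is small: $\beta/\ell\le CM/\mu$. Also, $\theta$ is continuous and vanishes off $\Omega$. So $\theta$ is Lipschitz, and for $K\ge C_\gamma$,
\begin{equation}\label{eq:speed}
|\dot n|,\ |\dot n^\perp|\le CKM/\mu,\qquad|\dot v_0|\le CKM.
\end{equation}

The control $v_0$ misses the target slightly, and the room available for a correction may be arbitrarily small in some directions. We therefore measure the error relative to that room. A swing of amplitude $\beta$ can move the control by about $\mu\beta$ sideways, but only by about $\mu\beta^2$ along $a$. This suggests the following weights.

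\begin{definition}\label{def:norm}
For $\eta\in\R^{n_x}$, let $p(t)=B_c^\top e^{A_c^\top(t_f-t)}\eta$ on $[0,t_f]$ and $p=0$ elsewhere, so that $\eta\cdot Ev=\int p\cdot v\,dt$. On $\Omega$, define
$$S(t)\xi=\ell\mu\beta\,\bigl(\beta\,a\cdot\xi,\ \ b\cdot\xi,\ \ (I-aa^\top-bb^\top)\xi\bigr),\qquad Q=Sp=(q_1,q_2,q_3).$$
Finally, let
$$[\eta]=\int|Q|\,ds+\varepsilon\Gamma|\eta|,\qquad[x]_*=\inf\{\lambda\ge0:\ \eta\cdot x\le\lambda[\eta]\ \ \forall\eta\}.$$
\end{definition}

The value $[x]_*$ may be infinite. Since $[\eta]\le C\Gamma|\eta|$, we have $|x|\le C\Gamma[x]_*$ whenever it is finite. We also record that
\begin{equation}\label{eq:S}
|S\xi|\ge c\,\ell\mu\beta^2|\xi|,\qquad|\dot S\xi|\le C_\gamma|S\xi|/\ell.
\end{equation}
The first bound is immediate. For the second, the logarithmic derivative of $\ell\mu\beta$ is at most $C/\ell$ in absolute value. The vector in parentheses has derivative at most $C_\gamma(M/\mu)|\xi|\le C_\gamma\beta|\xi|/\ell$, so the first bound finishes the estimate.

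The next lemma is the only step that uses the structure of the dynamics.

\begin{lemma}\label{lem:var}
For every $\eta$, $\Var Q\le C_\gamma\kappa[\eta]$.
\end{lemma}

\begin{proof}
See Appendix A.
\renewcommand{\qedsymbol}{}
\end{proof}

In other words, $Q$ varies on the scale $1/\kappa$ in the clock $s$. Faster oscillations therefore average out.

\begin{lemma}\label{lem:avg}
Let $F(q,\beta,\varphi)$ be continuous and $2\pi$-periodic in $\varphi$, with mean $\bar F(q,\beta)$. Suppose $F(0,\beta,\varphi)=0$ and
$$|F(q,\beta,\varphi)-F(q',\beta',\varphi)|\le C\bigl(|q-q'|+|q|\,|\beta-\beta'|\bigr).$$
Then
$$\left|\int\bigl(F(Q,\beta,Ks)-\bar F(Q,\beta)\bigr)\,ds\right|\le C_\gamma\frac\kappa K[\eta].$$
\end{lemma}

\begin{proof}
For $\tau\ge0$, translation gives $\int F(Q,\beta,Ks)\,ds=\int F(Q(s+\tau),\beta(s+\tau),Ks+K\tau)\,ds$. We have $\int|Q(s+\tau)-Q(s)|\,ds\le\tau\Var Q$ and $|d\beta/ds|\le C$. Removing $\tau$ from the first two arguments thus changes the integral by at most $C\tau(\Var Q+[\eta])$. Average over $\tau\in[0,2\pi/K]$ and apply Lemma \ref{lem:var}.
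\end{proof}

We correct $v_0$ by tangential displacements, which keep its magnitude fixed.

\begin{definition}\label{def:Z}
Consider pairs $z=(y,d)$, where $y:[0,t_f]\to\R^{n_u}$ satisfies $y\cdot n=0$ and $d\in\R^{n_x}$. Let $\|z\|_Z$ be the least $\lambda\ge0$ such that
$$|y|\le\lambda w,\qquad y\text{ is $\lambda KM$-Lipschitz},\qquad|d|\le\lambda\varepsilon\Gamma.$$
The pairs of finite norm form a Banach space $Z$. For $\|z\|_Z\le1/2$, define
$$v[y]=\sqrt{\mu^2-|y|^2}\;n+y=v_0+y+R(y),\qquad R(y)=\bigl(\sqrt{\mu^2-|y|^2}-\mu\bigr)n.$$
\end{definition}

The vector $d$ is the terminal error we tolerate. It is zero when $\varepsilon=0$.

\begin{lemma}\label{lem:three}
There are absolute constants $c_0,C_0>0$ such that, for $K\ge C_\gamma\kappa$:
\begin{enumerate}
\item $[E(v_0-u)]_*\le C\gamma+C_\gamma\kappa/K$.
\item For every $\eta$, some $z=(y,d)$ with $\|z\|_Z\le1$ has $\eta\cdot(Ey+d)\ge c_0[\eta]$.
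\item If $\|z\|_Z,\|z'\|_Z\le\omega\le1/2$, then $[E(R(y)-R(y'))]_*\le C_0\omega\|z-z'\|_Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Off $\Omega$ we have $v_0=u$. On $\Omega$,
\begin{equation}\label{eq:res}
\ell\,p\cdot(v_0-|u|a)=q_1\frac{\cos\theta-J_0(\beta)}{\beta^2}+q_2\frac{\sin\theta}\beta.
\end{equation}
With $\theta=\beta\cos\varphi$, both coefficients are smooth in $(\beta,\varphi)$, including at $\beta=0$, and have mean zero in $\varphi$. By Lemma \ref{lem:avg}, the integral of \eqref{eq:res} in $s$ is at most $C_\gamma(\kappa/K)[\eta]$. The remaining term $|u|a-u$ is nonzero only where $|u|<\gamma\mu$. There $\beta\ge c$, so \eqref{eq:S} gives
$$\ell\,|p\cdot(|u|a-u)|\le2\gamma\ell\mu|p|\le C\gamma|Q|.$$

2) Assume $\eta\ne0$. Let $P=I-nn^\top$ and
\begin{equation}\label{eq:G}
G=\ell\mu\beta\,Pp=\Bigl(q_2\cos\theta-q_1\frac{\sin\theta}\beta\Bigr)n^\perp+q_3.
\end{equation}
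Since $q_3\cdot n^\perp=0$, we have $|G|=F(Q,\beta,Ks)$ with
$$F=\Bigl(\bigl(q_2\cos\theta-q_1\beta^{-1}\sin\theta\bigr)^2+|q_3|^2\Bigr)^{1/2},\qquad\theta=\beta\cos\varphi.$$
The shift $\varphi\mapsto\varphi+\pi$ changes the sign of $\theta$. Hence
$$\bar F\ge\max\Bigl\{|q_1|\,\overline{|\sin\theta|}/\beta,\ \ |q_2|\,\overline{|\cos\theta|},\ \ |q_3|\Bigr\}\ge c|q|,$$
because both coefficients are continuous and positive on $0\le\beta\le j_0$. Lemma \ref{lem:avg} gives
$$\int|G|\,ds\ge c\int|Q|\,ds-C_\gamma\frac\kappa K[\eta].$$
The coefficients of $Q$ in \eqref{eq:G} are bounded by $C$, and their $s$-derivatives by $CK$. So Lemma \ref{lem:var} gives $\Var G\le CK[\eta]$ once $K\ge C_\gamma\kappa$.

Let $\tau=c_1/K$ with $0<c_1\le1$. Let $\zeta(s)$ be the average of $G/|G|$ over $[s,s+\tau]$, with $0/0=0$. Then $|\zeta|\le1$, $|d\zeta/ds|\le2/\tau$, and
$$\int G\cdot\zeta\,ds\ge\int|G|\,ds-\tau\Var G.$$
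Take $y=\mu\beta P\zeta$ on $\Omega$, $y=0$ elsewhere, and $d=\varepsilon\Gamma\eta/|\eta|$. By Lemma \ref{lem:frame} and \eqref{eq:speed}, $\|(y,d)\|_Z\le C/c_1$. Since $\eta\cdot Ey=\int G\cdot\zeta\,ds$,
$$\eta\cdot(Ey+d)\ge(c-Cc_1-C_\gamma\kappa/K)[\eta].$$
Choose $c_1$ to be a small absolute constant, take $K/\kappa$ large in terms of $\gamma$, and normalize $z$.

3) Pointwise, by \eqref{eq:S} and $w\le C\mu\beta$,
\begin{equation}\label{eq:R}
|R(y)-R(y')|\le2\omega\frac{w^2}\mu\|z-z'\|_Z,\qquad\ell\,\frac{w^2}\mu|p|\le C|Q|.
\end{equation}
Integrating in $s$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:round}
There is an absolute constant $C_*$ with the following property. Under Assumption \ref{ass}, there is a $C_*\kappa M$-Lipschitz control $v:[0,t_f]\to\R^{n_u}$ such that $|v|=\mu$ everywhere, $v=u$ wherever $w=0$, and $|E(v-u)|\le\varepsilon\Gamma$.
\end{proposition}

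\begin{proof}
Let $\omega=\min\{1/2,c_0/(2C_0)\}$. Choose first $\gamma$ and then $K/\kappa$, both absolute, so that Lemma \ref{lem:three} applies and $[E(v_0-u)]_*\le c_0\omega/2$.

The image of the unit ball of $Z$ under $z\mapsto Ey+d$ is convex, and it is compact by the Arzel\`a--Ascoli theorem. By Lemma \ref{lem:three}.2 and separation, every $x$ with $[x]_*<\infty$ has a preimage of norm at most $[x]_*/c_0$.

Start from $z_0=0$. Given $z_j=(y_j,d_j)$, put $r_j=E(v[y_j]-u)+d_j$, and let $z_{j+1}-z_j$ be a preimage of $-r_j$ of least norm. Then $r_{j+1}=E(R(y_{j+1})-R(y_j))$. By induction and Lemma \ref{lem:three}.3,
\begin{equation}\label{eq:geom}
[r_j]_*\le c_0\omega2^{-j-1},\qquad\|z_{j+1}-z_j\|_Z\le\omega2^{-j-1},\qquad\|z_{j+1}\|_Z\le\omega.
\end{equation}
The limit $(y,d)$ gives a control $v=v[y]$ with $E(v-u)=-d$ and $|v|=\mu$. Where $w=0$, we have $y=0$ and $v=\mu a=u$.

It remains to bound the rate. On the convex cone $|y|\le\mu/2$, the function $\sqrt{\mu^2-|y|^2}$ is $2$-Lipschitz. Between any two times, $\mu|\Delta n|\le|\Delta v_0|+|\Delta\mu|$. Therefore, by \eqref{eq:speed},
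\begin{equation}\label{eq:lip}
|\Delta v|\le|\Delta v_0|+3|\Delta\mu|+3|\Delta y|\le CKM|\Delta t|.\qedhere
\end{equation}
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $n_u\ge2$ and let $(u,\sigma)$ be feasible for Problem \ref{prob:relaxed}.
\begin{enumerate}
\item There is a control $v$ with $|v|\le\sigma$ and the same terminal state as $u$ that is feasible for Problem \ref{prob:original} with the rate limit $L^+$ of \eqref{eq:Lplus}.
\item Suppose the ends are pinned. For every $k\ge1$, there is a control $v$ with the prescribed end values, $\rmin\le|v|\le\sigma$, rate at most $C_*\max\{4kL,\|A_c\|\rmax\}$, and terminal error $|E(v-u)|\le e^{-k}\Gamma$.
\end{enumerate}
Consequently, $J(L^+)\le J_{\rm cvx}(L)\le J(L)$ and $\operatorname{conv}\Reach(L)\subset\Reach(L^+)$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:round} to the lift from Proposition \ref{prop:lift}. For part 1, take $k=\nu$, $\varepsilon=0$, and $M$ equal to the maximum in \eqref{eq:Lplus}. For part 2, take $M=\max\{4L,\|A_c\|\rmax/k\}$. Since $l_c$ is nondecreasing, part 1 gives $J(L^+)\le J_{\rm cvx}(L)$. Lemma \ref{lem:K} gives $J_{\rm cvx}(L)\le J(L)$. With $X_f=\R^{n_x}$, the terminal states of Problem \ref{prob:relaxed} form a convex set that contains $\Reach(L)$ and is contained in $\Reach(L^+)$.
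\end{proof}

For the double integrator, $\nu=2$ and $\Lambda=0$. With pinned ends the speed-up is then an absolute constant, whatever the horizon, throttle range, cost and target. Part 2 is meant for large systems, since its rate does not involve the dimension.

\section{Lossless Convexification along Every Edge}

We now turn to the setting of \cite{kiami}. The ends are free, and the control is linear between the vertices $t_i=(i-1)h$, where $h=t_f/N$ and $1\le i\le N+1$. Exact integration gives $x_{i+1}=Ax_i+B_0u_i+B_1u_{i+1}$. Let $\Int$ denote piecewise linear interpolation of vertex values.

The previous construction survives interpolation if the grid resolves the swing.

\begin{proposition}\label{prop:grid}
The constant $C_*$ can be chosen so that the following also holds. Under Assumption \ref{ass}, suppose $u=\Int u$ and $w\ge C_*\kappa Mh$ on $[0,t_f]$. Then there is a $C_*\kappa M$-Lipschitz control $v=\Int v$ with $|v_i|=\mu(t_i)$ for all $i$ and $|E(v-u)|\le\varepsilon\Gamma$. It is the limit of the iteration in Proposition \ref{prop:round}, run on vertex values with $E\Int$ in place of $E$.
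\end{proposition}

\begin{proof}
See Appendix B.
\renewcommand{\qedsymbol}{}
\end{proof}

To meet the condition on $w$, we raise the control norm slightly. As in \cite{kiami}, this also keeps the edges out of the inner ball. With $L^+$ as in the free case of \eqref{eq:Lplus}, put
$$\delta=L^+h,\qquad\tilde\rho_{\max}=\sqrt{\rmax^2-\delta^2}.$$
For convex nondecreasing vertex costs $l_i$, the discrete relaxation is:

\begin{problem}\label{prob:grid}
\begin{align*}
\min_{x,u,\sigma}\quad&m(x_{N+1})+\sum_{i=1}^{N+1}l_i(\sigma_i)\\
\operatorname{s.t.}\quad&x_{i+1}=Ax_i+B_0u_i+B_1u_{i+1},\quad x_1=x_{\rm init},\quad x_{N+1}\in X_f\\
&|u_i|\le\sigma_i,\quad\rmin\le\sigma_i\le\tilde\rho_{\max},\quad|u_{i+1}-u_i|\le Lh,\quad|\sigma_{i+1}-\sigma_i|\le Lh\\
&\Bigl(\frac{u_i+u_{i+1}}2,\frac{\sigma_i+\sigma_{i+1}}2,\frac{u_{i+1}-u_i}h,\frac{\sigma_{i+1}-\sigma_i}h\Bigr)\in\mathcal K
\end{align*}
\end{problem}

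By Lemma \ref{lem:K}, the last line is one matrix inequality of size $n_u+2$ per edge. Algorithm \ref{alg} solves this problem and then makes the corrections, each of which is a second-order cone program.

\begin{algorithm}[t]
\caption{Rate-Limited Lossless Convexification}\label{alg}
\begin{algorithmic}[1]
\Require problem data, $N$, terminal tolerance $\mathrm{tol}$
\State $(u,\sigma)\gets$ solve Problem \ref{prob:grid}
\State $w_i\gets\sqrt{w(u_i,\sigma_i)^2+\delta^2}$, \ $U\gets\Int(u_i,w_i)$, \ $\mu_i\gets|U(t_i)|$
\State $M\gets L^+/(C_*\nu^2)$, \ $K\gets$ the frequency of Proposition \ref{prop:grid} for $\kappa=\nu^2$
\State $n_i\gets n(t_i)$ from Definition \ref{def:n}, \ $y_i\gets0$, \ $v_i\gets\mu_in_i$
\While{$|E\Int(v-u)|>\mathrm{tol}$}
\State minimize $\lambda$ over $(\lambda,\hat y)$ subject to $E\Int\hat y=E\Int(u-v)$,
\Statex \hspace{4em}$n_i\cdot\hat y_i=0$, \ $|\hat y_i|\le\lambda w_i$, \ $|\hat y_{i+1}-\hat y_i|\le\lambda KMh$
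\State $y\gets y+\hat y$, \ $v_i\gets\sqrt{\mu_i^2-|y_i|^2}\,n_i+y_i$
\EndWhile
\State\Return $\Int v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grid}
Let $n_u\ge2$, let the ends be free, and suppose $\delta^2\le\rmax^2-\rmin^2$.
\begin{enumerate}
\item Every control $u=\Int u$ that is feasible for Problem \ref{prob:original} with upper bound $\tilde\rho_{\max}$ is feasible for Problem \ref{prob:grid} with $\sigma_i=|u_i|$.
\item For every feasible point $(u,\sigma)$ of Problem \ref{prob:grid}, there is an $L^+$-Lipschitz control $v=\Int v$ with the same terminal state such that
$$\rmin\le|v(t)|\le\rmax\quad\forall t,\qquad|v_i|\le\sigma_i+\frac{\delta^2}{2\rmin}\quad\forall i.$$
\item If Problem \ref{prob:grid} has a solution and $0<\mathrm{tol}\le\Gamma/2$, Algorithm \ref{alg} stops after $O(\log(\Gamma/\mathrm{tol}))$ solver calls. Every iterate obeys the rate and norm bounds of part 2.
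\end{enumerate}
\end{theorem}

\begin{proof}
1) For $\lambda\in\R$, let $u_\lambda=(1-\lambda)u_i+\lambda u_{i+1}$, and define $\sigma_\lambda$ likewise. We must show $|u_\lambda|\le\sigma_\lambda+\chi h^2(\lambda-\frac12)^2$. For $\lambda\in[0,1]$ this is convexity of the norm. For $\lambda\ge1$, put $D=u_{i+1}\cdot(u_{i+1}-u_i)/\sigma_{i+1}$. By \eqref{eq:taylor},
$$|u_\lambda|\le\sigma_{i+1}+(\lambda-1)D+(\lambda-1)^2\chi h^2,\qquad\sigma_i\le\sigma_{i+1}-D+\chi h^2.$$
Adding $\lambda-1$ times the second inequality to the first gives $|u_\lambda|\le\sigma_\lambda+\lambda(\lambda-1)\chi h^2$, which suffices. The case $\lambda\le0$ is symmetric.

2) For $|\xi|\le1$, let $f_i=\sigma_i-\xi\cdot u_i\ge0$. By \eqref{eq:disc}, $(f_{i+1}-f_i)^2\le2\chi h^2(f_i+f_{i+1})$. Hence $|\sqrt{f_{i+1}}-\sqrt{f_i}|\le Lh/\sqrt{\rmin}$. Minimizing over $\xi$ and using Lemma \ref{lem:lift}, we find that consecutive lifts differ by at most $4Lh$.

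The map $U$ in line 2 of the algorithm is therefore $4L$-Lipschitz. Its last component is at least $\delta=C_*\nu^2Mh$, and
$$\rmin^2+\delta^2\le\mu_i^2\le\sigma_i^2+\delta^2\le\rmax^2.$$
Proposition \ref{prop:grid}, with $k=\nu$ and $\varepsilon=0$, gives $v$ with the same terminal state, $|v_i|=\mu_i$, and $|v_{i+1}-v_i|\le\delta$. For $\lambda\in[0,1]$,
\begin{equation}\label{eq:edge}
|(1-\lambda)v_i+\lambda v_{i+1}|^2=(1-\lambda)|v_i|^2+\lambda|v_{i+1}|^2-\lambda(1-\lambda)|v_{i+1}-v_i|^2,
\end{equation}
which lies in $[\rmin^2,\rmax^2]$. Also, $\sqrt{\sigma_i^2+\delta^2}\le\sigma_i+\delta^2/(2\rmin)$.

3) By \eqref{eq:geom}, the terminal error after $j$ corrections is at most $C\Gamma2^{-j}$. Every iterate has $|v_i|=\mu_i$ and satisfies \eqref{eq:lip}, so the argument of part 2 applies to it.
\end{proof}

Some margin is needed for piecewise linear controls. By \eqref{eq:edge}, an admissible one with all its vertices on the inner sphere is constant.

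\begin{remark}\label{rem:pinned}
With pinned ends, a finite program attains the multiplier $\nu$ if $v$ need not be piecewise linear. In Problem \ref{prob:grid}, add the end conditions and keep the upper bound $\rmax$. Replace $\rmin$ throughout by $\tilde\rho_{\min}=\sqrt{\rmin^2+4L^2h^2}$. By \eqref{eq:edge}, the interpolated lift of any feasible point satisfies $\rmin\le|U|\le\Int\sigma$. Proposition \ref{prop:round} then gives a control with the same terminal state that is feasible for Problem \ref{prob:original} at the pinned rate $L^+$.
\end{remark}

\section{Results for Integrator Chains}

This section tests the preceding theorems on explicit systems. Let $e_1,e_2$ be the first two coordinate vectors, and write $v^{(j)}$ for the components of $v$. We begin by showing that $\mathcal K$ cannot be weakened to $|u|\le\sigma$.

\begin{example}\label{ex:naive}
Take the double integrator with $\rmin=L=1$, $m=0$, $l_c(\sigma)=\sigma$, and ends pinned at $e_1$. For small $r>0$, let $u(t)=(1-(r-|t-r|)_+)e_1$ and $\sigma=1$. Let $X_f$ consist of the resulting terminal state. This pair obeys $|u|\le\sigma$ and the rate limits, and its cost is $t_f$.

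Suppose a $K$-Lipschitz admissible control $v$ reaches $X_f$ at no greater cost. Then $|v|=1$, so $f=1-v^{(1)}=|v-e_1|^2/2\le K^2t^2/2$. The terminal state fixes $\int f\,dt=r^2$ and $\int tf\,dt=r^3$. Hence $\int_0^{2r}f\,dt\ge r^2/2$, which forces $K^2\ge3/(8r)$. This is unbounded as $r\to0$.
\end{example}

For the rest of the section, $\rmin=1/2$ and $\rmax=1$. The \emph{chain of length $\nu$} is the system
$$\dot x_1=u,\qquad\dot x_{j+1}=x_j\quad(1\le j<\nu),\qquad x_j\in\R^{n_u},\qquad x_{\rm init}=0.$$
Its minimal polynomial has degree $\nu$, and $\Lambda=0$. Its terminal state determines, and is determined by, the moments $\int t^ju\,dt$ for $j<\nu$. We shift the time origin when convenient.

The next lemma recovers point values from these moments, uniformly in the horizon. It uses a Jackson-type kernel. For odd $d$, let $T_d$ be the Chebyshev polynomial, and let $\phi_d(t)$ be the multiple of $(T_d(t/3)/t)^4$ with $\int_{-1}^1\phi_d\,dt=1$. It is a polynomial of degree $4d-4$ with rational coefficients.

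\begin{lemma}\label{lem:kernel}
Let $T\ge2$ and $K\ge1$. Let $v$ be $K$-Lipschitz with $|v|\le1$ and $\int t^{10d}(1-v^{(1)})\,dt\le2$.
\begin{enumerate}
\item If the time interval is $[-T,T]$ and $|t_0|\le1$, then
$$\left|\int\phi_d(t-t_0)(v(t)-e_1)\,dt-(v(t_0)-e_1)\right|\le CK/d.$$
\item If the time interval is $[0,T]$, the same holds at $t_0=0$ with error $CK/d^2$, for another polynomial $\tilde\phi_d$ of degree $4d-4$ that depends only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|v-e_1|^2\le2(1-v^{(1)})$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\int_{|t|\ge2}t^{4d}|v-e_1|\,dt\le2\Bigl(\int_{|t|\ge2}t^{-2d}\,dt\Bigr)^{1/2}\le C2^{-d}.
\end{equation}
For $|t|\le3$, $|T_d(t/3)|=|\sin(d\arcsin(t/3))|$. So $|T_d(t/3)/t|$ is at most $\min\{d,1/|t|\}$ there, and it is at least $cd$ for $|t|\le1/d$. For all real $y$, $|T_d(y)|\le\max\{1,2|y|\}^d$.

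1) The normalizing integral is at least $cd^3$, so $\int_{-3}^3|t|\phi_d\,dt\le C/d$. The part of the integral over $[-2,2]$ therefore differs from $v(t_0)-e_1$ by at most $CK/d$. For $|t|\ge2$ we have $\phi_d(t-t_0)\le Ct^{4d}$, and \eqref{eq:tail} bounds the rest.

2) Let $\tilde\phi_d$ be the multiple of $(T_d(\sqrt t/3)/\sqrt t)^8$ with $\int_0^2\tilde\phi_d\,dt=1$. The normalizing integral is at least $cd^6$, so $\int_0^2t\tilde\phi_d\,dt\le C/d^2$. For $t\ge2$ we have $\tilde\phi_d\le Ct^{4d}$, and \eqref{eq:tail} applies again.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n_u\ge2$, $\rmin=1/2$, $\rmax=1$ and $L=\sqrt2$. For all sufficiently large $\nu$ and every $t_f\ge4$, the chain of length $\nu$ satisfies:
\begin{enumerate}
\item $\operatorname{conv}\Reach(L)\not\subset\Reach(c\nu)$ with ends pinned at $e_1$.
\item $\operatorname{conv}\Reach(L)\not\subset\Reach(c\nu^2)$ with free ends.
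\end{enumerate}
Moreover, for every $C_1\ge1$ there is a $C_2$ with the following property. For each integer $k\ge1$, some pinned instance with $\|A_c\|=k$ has a point of $\operatorname{conv}\Reach(L)$ at distance at least $e^{-C_2k}\Gamma$ from $\Reach(C_1k)$.
\end{theorem}

\begin{proof}
Use the interval $[-t_f/2,t_f/2]$ for part 1 and $[0,t_f]$ for part 2. Let $\psi(t)=(1-|t|)_+$. The controls $(1-\psi)e_1\pm\psi e_2$ are admissible with rate $\sqrt2$. Their average $\bar u=(1-\psi)e_1$ vanishes at $t=0$.

Suppose an admissible $v$ of rate $K\ge1$ has the same terminal state as $\bar u$. Let $d$ be the largest odd integer with $10d<\nu$. Then $\int t^{10d}(1-v^{(1)})\,dt=\int t^{10d}\psi\,dt\le1$, so Lemma \ref{lem:kernel} applies to both $v$ and $\bar u$. Their kernel integrals agree. Hence $1/2\le|v(0)|\le CK/d$ in part 1, and $1/2\le CK/d^2$ in part 2.

For the last claim, use the interval $[-2,2]$ and the scaled chain $\dot x_1=u$, $\dot x_{j+1}=kx_j$ of length $\nu=10d+1$. Here $d$ is the least odd integer for which the error in Lemma \ref{lem:kernel}.1, with $K=C_1k$, is at most $1/8$. Thus $d=O(k)$, where implied constants may now depend on $C_1$.

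Suppose an admissible $v$ of rate $C_1k$ ends at distance $D$ from the terminal state of $\bar u$. Then
$$\left|\int(2-t)^j(v-\bar u)\,dt\right|\le D\,j!/k^j\le De^{O(k)},\qquad j<\nu.$$
The coefficients of $t^{10d}$ and $\phi_d$ in powers of $2-t$ have absolute sum at most $e^{O(k)}$. So if $D\le e^{-C'k}$ with $C'$ large, the integrals of $v-\bar u$ against both polynomials have norm at most $1/8$. Lemma \ref{lem:kernel} then gives $|v(0)|\le3/8$, a contradiction. Finally, $\Gamma\le4e^{4k}$.
\end{proof}

Any relaxation with a convex set of terminal states admits all of $\operatorname{conv}\Reach(L)$. No such relaxation can therefore improve the order of the multipliers in \eqref{eq:Lplus}, however many variables it uses and however long the horizon is. The last claim shows that the error in Theorem \ref{thm:main}.2 cannot in general decay faster than exponentially.

For pinned ends, leaving convex methods does not help much either.

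\begin{theorem}\label{thm:hard}
Fix $n_u\ge2$ and $\epsilon\in(0,1)$. For integrator chains with rational data and polyhedral $X_f$, it is NP-hard to distinguish the following cases, with either pinned or free ends:
\begin{enumerate}
\item Problem \ref{prob:original} has a feasible control of rate $L$ that is piecewise linear on a given uniform grid.
\item Problem \ref{prob:original} is infeasible with rate limit $\nu^{1-\epsilon}L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite[LO4]{garey}. Given triples from $\{1,\dots,r\}$, it asks for signs $s_i=\pm1$ with exactly one positive sign in each triple.

Use the interval $[-2,2]$ with grid step $1/r$. If the ends are pinned, pin them at $e_1$. Let $\tau_i=-1+(2i-1)/r$, $\psi_i(t)=(1-r|t-\tau_i|)_+$, and
$$\bar u=\Bigl(1-\sum_i\psi_i\Bigr)e_1,\qquad u_s=\bar u+\sum_is_i\psi_i\,e_2.$$
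Each $u_s$ is piecewise linear on the grid, has norm in $[1/\sqrt2,1]$, and has rate at most $L=2r$.

Let $\nu=10d+1$ with $d$ odd. Choose $d$ so that the error in Lemma \ref{lem:kernel}.1, with $K=\nu^{1-\epsilon}L$, is at most $0.01$. Some $d\le(Cr)^{1/\epsilon}$ suffices. Define $X_f$ by two sets of linear conditions on the moments:
\begin{itemize}
\item Every component of $u$ except the second has the same moments of order less than $\nu$ as that component of $\bar u$.
\item For each triple, $\bigl|1+\sum_{i\in\text{triple}}\int\phi_d(t-\tau_i)u^{(2)}(t)\,dt\bigr|\le0.1$.
\end{itemize}
These data are rational and can be computed in polynomial time. The first condition implies the moment hypothesis of Lemma \ref{lem:kernel}.

If $s$ is a solution, the signs in each triple sum to $-1$. Since $u_s^{(2)}(\tau_i)=s_i$, Lemma \ref{lem:kernel} shows that $u_s$ is feasible.

Conversely, let $v$ be feasible with rate $\nu^{1-\epsilon}L$. Apply Lemma \ref{lem:kernel} to $v$ and $\bar u$. As $\bar u(\tau_i)=0$, the part of $v(\tau_i)$ orthogonal to $e_2$ has norm at most $0.02$. Hence $0.48\le|v^{(2)}(\tau_i)|\le1$. Over each triple, the values $v^{(2)}(\tau_i)$ have sum in $[-1.13,-0.87]$. Three negative values would sum to at most $-1.44$. With two or more positive values, the sum would be at least $-0.04$. So exactly one is positive, and the signs of $v^{(2)}(\tau_i)$ solve the instance.
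\end{proof}

The controls $u_s$ are feasible for the program of Remark \ref{rem:pinned} with $h=1/(8r)$. For pinned instances of this form, a gap of $C\nu$ is thus decided by the feasibility of one semidefinite program of polynomial size, while a gap of $\nu^{1-\epsilon}$ is NP-hard.

\section{Conclusion}

For linear systems with at least two inputs, a fixed final time and no state path constraints, LCvx survives an active rate limit if the actuator is allowed to be faster. Up to the additional terms in \eqref{eq:Lplus}, the worst-case speed-up is of order $\nu$ with pinned ends and $\nu^2$ with free ends. No relaxation with a convex set of terminal states does better. Unless P${}={}$NP, no polynomial-time method achieves $\nu^{1-\epsilon}$. With free ends and an $O(h^2)$ margin, the same construction gives piecewise linear controls with no violated edge.

Several questions remain. We have not computed $C_*$, the value from our proof is likely to be large, and we report no numerical experiments. We do not know whether the terms involving $\Lambda$ are necessary. With free ends, the best factor for general polynomial-time algorithms is not determined. State path constraints and pointing constraints would require a swing that respects them.

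\appendix

\subsection{Proof of Lemma \ref{lem:var}}

We first treat a constant weight matrix $S_0$. Let $D(t)=\varepsilon|\eta|\,\|e^{A_c(t_f-t)}B_c\|$ on $[0,t_f]$ and $D=0$ elsewhere. Put $W=|S_0p|+\|S_0\|D$.

\begin{lemma}\label{lem:bern}
Let $I=[t_0-r,t_0+r]\subset[0,t_f]$ with $0<r\le\rmax/M$. Then
\begin{align}
\int_{t_0-r/2}^{t_0+r/2}|S_0\dot p|\,dt&\le\frac{Ck}r\int_IW\,dt,\label{eq:bern}\\
\int_I|S_0\dot p|\,dt+\max_I|S_0p|&\le\frac{Ck^2}r\int_IW\,dt.\label{eq:markov}
\end{align}
\end{lemma}

\begin{proof}
Let $f(z)$ be the entire function that equals $S_0p(t_0+rz)$ on $[-1,1]$. We may assume $f\not\equiv0$. Define
$$H(y)=\int_0^{2\pi}|f(\cos(\varphi+iy))|\,d\varphi,\qquad X=H(0)+\|S_0\|\min_ID.$$
The map $\zeta\mapsto f(\cos(\cdot+\zeta))$ is holomorphic with values in $L^1(0,2\pi)$, and its norm is $H(\operatorname{Im}\zeta)$. By the three-lines theorem, $\log H$ is convex. It is also even. We claim that
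\begin{equation}\label{eq:growth}
H(1)\le e^{Ck}X.
\end{equation}

Case 1: $\varepsilon=e^{-k}$. Here $r\|A_c\|\le k$. Comparing with the point of $I$ at which $D$ is least gives $|f(z)|\le e^{4k}\|S_0\|\min_ID$ for $|z|\le2$. This proves \eqref{eq:growth}.

Case 2: $\varepsilon=0$. Here $\nu\le k$, and $f$ is annihilated by $\prod_{j=1}^\nu(d/dz-\lambda_j)$ with $|\lambda_j|\le r\Lambda\le k$. Let $f_j=f^{(j)}(0)$ denote its derivatives and $F=\max_{|z|\le1}|f|$. Cauchy's estimate gives $|f_j|\le j!F\le k^jF$ for $j<\nu$. The differential equation says that
$$P(z)=\prod_{j=1}^\nu(1-\lambda_jz)\cdot\sum_{j\ge0}f_jz^j$$
is a polynomial of degree less than $\nu$. On the circle $|z|=1/(2k)$, summing the absolute values of its terms gives $|P|\le2(3/2)^\nu F$. The product has modulus at least $2^{-\nu}$ on and inside this circle. Hence $|f_j|\le2\cdot3^\nu(2k)^jF$ for every $j$, and so
$$|f(z)|\le2\cdot3^ke^{2k|z|}F.$$
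The ellipse $\cos(\varphi+i)$ encloses the disc of radius $\sinh1>1$, so Cauchy's formula gives $F\le CH(1)$. Therefore $H(2)\le e^{Ck}H(1)$. Together with $H(1)^2\le H(0)H(2)$, this proves \eqref{eq:growth}.

By convexity, $H(y)\le e^{Ck|y|}X$ for $|y|\le1$. Cauchy's estimate for the $L^1$-valued map on the disc $|\zeta|\le1/k$ now gives
\begin{equation}\label{eq:fprime}
2\int_{-1}^1|f'|\,dz=\int_0^{2\pi}\Bigl|\frac d{d\varphi}f(\cos\varphi)\Bigr|\,d\varphi\le CkX.
\end{equation}
In the original variable, this implies
$$\int_I|S_0\dot p|\,dt\le Ck\int_I\frac{W(t)\,dt}{\sqrt{r^2-(t-t_0)^2}}.$$
Apply this with every radius in $[r/2,r]$ and average. The averaged kernel is at most $6/r$, which proves \eqref{eq:bern}.

Next, let $V=\int_{-1}^1|f'|\,dz+\max_{[-1,1]}|f|$. By \eqref{eq:fprime}, $V\le CkX$. The angles with $|\sin\varphi|\le c/k$ contribute at most $2\pi cV/k$ to $H(0)$. For small $c$, this term is absorbed by the left side. The other angles contribute at most $(2k/c)\int_{-1}^1|f|\,dz$. Since $\min_ID$ is at most the mean of $D$ on $I$, \eqref{eq:markov} follows.
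\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Fix $t_0\in\Omega$, and write $\ell_0=\ell(t_0)$ and $S_0=S(t_0)$. Let $I(t_0)$ and $I^*(t_0)$ be the intervals centered at $t_0$ with radii $\ell_0/4$ and $\ell_0/2$. Note that $\ell_0\le\rmax/M$, and that $\ell\ge\ell_0/2$ on $I^*$. By \eqref{eq:S} and Gr\"onwall's inequality,
\begin{equation}\label{eq:compare}
C_\gamma^{-1}|S_0\xi|\le|S(t)\xi|\le C_\gamma|S_0\xi|\qquad\forall t\in I^*,\ \forall\xi.
\end{equation}
The product rule then gives
$$\Var_IQ\le C_\gamma\Bigl(\Var_I(S_0p)+\frac1{\ell_0}\int_I|S_0p|\,dt\Bigr).$$

In the first case of Assumption \ref{ass}.2, $\ell_0$ is at most the distance from $t_0$ to $\{0,t_f\}$. So $I^*\subset(0,t_f)$, and we apply \eqref{eq:bern} to $I^*$. In the second case, $\ell_0\le t_f$. If $I$ misses $[0,t_f]$, then $Q=0$ on $I$. Otherwise $I^*\cap[0,t_f]$ has length at least $\ell_0/4$, and we apply \eqref{eq:markov} to it. The maximum in \eqref{eq:markov} accounts for the jumps of $p$ at $0$ and $t_f$. In both cases, using \eqref{eq:compare} again,
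$$\Var_{I(t_0)}Q\le\frac{C_\gamma\kappa}{\ell(t_0)}\int_{I^*(t_0)}\bigl(|Q|+\|S\|D\bigr)\,dt.$$

Integrate this over $t_0\in\Omega$ against $dt_0/\ell(t_0)$, and recall that $\ell$ is $1$-Lipschitz. A point $t\in\Omega$ lies in $I(t_0)$ whenever $|t_0-t|\le\ell(t)/6$, so the left side becomes at least $c\Var Q$. If $t\in I^*(t_0)$, then $|t_0-t|\le\ell(t)$ and $\ell(t_0)\ge2\ell(t)/3$. Therefore
$$\Var Q\le C_\gamma\kappa\int_\Omega\bigl(|Q|+\|S\|D\bigr)\frac{dt}\ell.$$
Since $\|S\|\le C\ell\rmax$ and $\rmax\int D\,dt=\varepsilon\Gamma|\eta|$, the right side is at most $C_\gamma\kappa[\eta]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:grid}}

\begin{proof}
Define $Z$ as in Definition \ref{def:Z}, but with $y$ given only at the vertices. Restriction to the vertices does not increase the norm. We show that Lemma \ref{lem:three} holds for $E\Int$ with other absolute constants. Take $C_*\ge2$. Then $\ell\ge C_*\kappa h\ge2h$, so the edge containing any time $t$ lies in $I^*(t)$.

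Suppose a Lipschitz function $f$ satisfies
\begin{equation}\label{eq:fdot}
|\xi\cdot\dot f|\le C_\gamma K|S\xi|/\ell^2\qquad\text{for a.e. $t$ and all $\xi$}.
\end{equation}
Fix $t$, take $\xi=p(t)$, and use \eqref{eq:compare} along the edge containing $t$. This gives
$$|p(t)\cdot(\Int f-f)(t)|\le C_\gamma Kh\,|Q(t)|/\ell(t)^2.$$
After integration,
\begin{equation}\label{eq:interp}
[E(\Int f-f)]_*\le\frac{C_\gamma K}{C_*\kappa}.
\end{equation}

We check \eqref{eq:fdot} for three functions. The first two are $v_0-|u|a$ and the function $y$ built in Lemma \ref{lem:three}.2. The identities \eqref{eq:res} and \eqref{eq:G} hold with any vector in place of $p$. They show that both functions have the form $S^\top Y/\ell$, with $|Y|\le C$ and $|\dot Y|\le CK/\ell$. So \eqref{eq:fdot} follows from \eqref{eq:S}. The third function is $|u|a-u$. Its derivative is at most $C_\gamma M$ and vanishes a.e.\ where $|u|\ge\gamma\mu$. Elsewhere $\beta\ge c$, so $|S\xi|/\ell^2\ge cM|\xi|$, and \eqref{eq:fdot} holds again.

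Thus parts 1 and 2 of Lemma \ref{lem:three} hold for $E\Int$ up to the error \eqref{eq:interp}. For part 3, $w$ and $\mu$ change along an edge by at most $Mh\le w/2\le\mu/2$. Hence the first bound in \eqref{eq:R} passes from the vertices to the interpolant with an absolute factor.

Now halve $c_0$ and enlarge $C_0$. Choose $\omega$, $\gamma$ and $K/\kappa$ as in Proposition \ref{prop:round}, but with $[E(v_0-u)]_*\le c_0\omega/4$. Last, take $C_*$ so large that the error \eqref{eq:interp} is at most $c_0\omega/8$. The iteration then satisfies \eqref{eq:geom} and converges to vertex values $v_i$ with $|v_i|=\mu(t_i)$ and $|E\Int(v-u)|\le\varepsilon\Gamma$. The estimate \eqref{eq:lip} holds between vertices. Since $\Int u=u$, the control $\Int v$ has all the required properties.
\end{proof}

\end{document}
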